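# Exact Privacy of Non-convex Gossip Learning and the Networks That Optimize It

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning is expected to amplify differential privacy (DP), because a curious participant reads only a few messages and these carry the noise of many others. Existing gossip accountants measure this gain by treating the protocol as a linear system. They do not cover gradients evaluated at models that the attacker never sees, and for non-convex losses it has been open how much amplification survives. We answer this question for $L$-smooth losses and step size $\eta$. For noisy decentralized proximal gradient descent, we find the exact worst-case $f$-DP curve on every network and horizon. We then determine the best sparse topologies. Let $\rho=1+\eta L$, and scale the privacy loss so that local DP costs $1$ and a trusted aggregator of $n$ nodes costs $1/n$. With $k$ recipients per node, the optimal loss is $\Theta(n^{-1+2\log_k\rho})$ if $\rho<\sqrt k$, and it is $\Theta(1)$ if $\rho>\sqrt k$. Undirected regular graphs have a smaller explicit exponent and threshold, both attained by Ramanujan graphs. These rates are also tight without the proximal step. In particular, bounded-degree gossip can match a trusted aggregator if and only if $\eta L=O(1/\log n)$.

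## 1 Introduction

In decentralized gradient descent, each node averages the models of its neighbors and takes a step on its own data (Lian et al., 2017). The exchanged models can reveal the data of distant nodes (El Mrini et al., 2024), so noise is added to every message. If all messages are treated as public, each node is protected by its own noise alone. This requires $n$ times the noise variance needed with a trusted aggregator. Network DP (Cyffers & Bellet, 2022; Cyffers et al., 2022) seeks to close the gap by charging only for the messages that the attacker receives.

However, the sharpest gossip accountants do not apply to training itself. Bellet et al. (2026) and Koskela & Kulkarni (2025) express the attacker's view as a linear function of the noises and the local contributions. As the latter point out, the guarantee covers contributions that depend on the data and the released view, and need not cover gradients evaluated at unobserved models. Such gradients matter. After one record changes, every hidden node computes a different gradient, and a non-convex loss can enlarge the difference in each round.

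Hidden states are usually handled through amplification by iteration (Feldman et al., 2018), whose $f$-DP form is shifted interpolation (Bok et al., 2024). That method spreads a discrepancy over time, which brings no gain when a record is used in every round and the updates are expansive. A network can also spread the discrepancy over nodes. Privacy then depends on whether gossip dilutes it faster than the losses enlarge it.

**Table 1.** Worst-case privacy loss per round, in units of the local DP loss, for fixed $\rho=1+\eta L>1$, a bounded number of observed nodes and $n\to\infty$. Lower bounds hold for every protected node, and upper bounds for all but $o(n)$ nodes. The constants $\rho_c$ and $\theta$ are defined in (6).

| Network | Condition | Privacy loss | Improves with $n$? |
|---|---|---|---|
| Best with $k$ recipients per node (de Bruijn) | $\rho<\sqrt k$ | $\Theta(n^{-1+2\log_k\rho})$ | Yes |
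| Any with $k$ recipients per node | $\rho>\sqrt k$ | $\Theta(1)$ | No |
| Best $k$-regular graph (Ramanujan) | $\rho<\rho_c$ | $\widetilde\Theta(n^{-\theta})$ | Yes |
| Any $k$-regular graph | $\rho>\rho_c$ | $\Theta(1)$ | No |
| $\ell$-dimensional torus | $\eta L\le1$ | $\Theta((\eta L)^{\ell/2})$ | No |

In this paper, we resolve this competition. We reduce the worst-case privacy to a convex program. Its solution gives a guarantee for all smooth losses, and its optimality conditions give an attack that meets the guarantee exactly. We then derive the rates in Table 1. On the best sparse networks, the exponent moves continuously from the trusted-aggregator value to the local DP value as $\eta L$ grows. On rings and grids, any fixed amount of non-convexity leaves a constant leakage rate, however far away the attacker is.

## 2 Related Work

**Private decentralized learning.** Cyffers & Bellet (2022) and Cyffers et al. (2024) analyze a single model that follows a random walk, with convex losses. Cyffers et al. (2022) introduce pairwise network DP and the mean privacy loss, and follow each gradient step with a phase of gossip averaging. Bellet et al. (2026) formulate gossip as a matrix mechanism. Koskela & Kulkarni (2025) give conditions under which its squared sensitivity grows at the centralized rate. Allouah et al. (2024) instead use noises correlated through shared secrets.

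**Hidden-state privacy.** Feldman et al. (2018), Altschuler & Talwar (2022) and Bok et al. (2024) treat contractive updates, and Chien & Li (2025) treat non-convex losses on bounded domains. Sun et al. (2026) apply shifted interpolation to non-convex federated averaging with a server. We use the interpolating sequence of Bok et al., with one coefficient per node, together with Sun et al.'s split of the one-round error into model and data sensitivity.

**Random walks.** For $\rho=1$, our program uses the conservation equation of stopping rules (Lovász & Winkler, 1995) and divisible sandpiles (Levine & Peres, 2009). Our radial test functions follow the proof of the Alon–Boppana bound (Nilli, 1991). The estimate for non-backtracking walks is standard (Alon et al., 2007; Lubetzky & Peres, 2016). Delvenne et al. (2009) use de Bruijn graphs for fast consensus.

## 3 Preliminaries

### 3.1 General Decentralized Framework

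The nodes minimize $\frac1n\sum_i(f_i+\psi_i)$ over $\mathbb R^d$. The loss $f_i$ depends on the data of node $i$. The regularizer $\psi_i$ is proper, closed, convex and independent of the data. From a public initialization $x^0$, round $t=1,\dots,T$ computes

$$
y_i^t=\sum_j (W_t)_{ij}x_j^{t-1},\qquad s_i^t=y_i^t-\eta\, g_{i,t}(y_i^t)+\xi_i^t,\qquad x_i^t=\operatorname{prox}_{\eta\psi_{i,t}}(s_i^t). \tag{1}
$$

Node $i$ then sends $x_i^t$. Here $W_t$ is a public nonnegative gossip matrix, $g_{i,t}$ is the local gradient map, and the $\xi_i^t\sim\mathcal N(0,\sigma^2I_d)$ are independent. Objectives may vary with $t$ unless we call them *fixed*.

**Noisy-ProxDGD** is the method (1), which allows local weight decay and local constraints.

**Noisy-DGD** is the case $\psi_{i,t}=0$, the usual private gossip method.

### 3.2 DP and $f$-DP

**Definition 1.** Datasets $\mathcal C,\mathcal C'$ are *adjacent at $u$* if they differ in one record held by node $u$.

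**Definition 2 (Dong et al., 2022).** The trade-off function $\mathcal T(X;Y)$ maps each type I error level to the least type II error of a test between the laws of $X$ and $Y$. Write $\mathcal T_G(\mu)=\mathcal T(\mathcal N(0,1);\mathcal N(\mu,1))$.

A guarantee $\mathcal T\ge\mathcal T_G(\mu)$ is called $\mu$-GDP. It implies Rényi DP of every order $a>1$ with parameter $a\mu^2/2$, so we call $\mu^2$ the privacy loss.

**Threat model.** In round $t$ the attacker observes a prescribed set $S_t$ of nodes. Its view is

$$\mathcal O(\mathcal C)=(s_i^t: i\in S_t,\ t\le T).$$

For a coalition of honest-but-curious nodes other than $u$, the set $S_t$ consists of the coalition and all nodes whose round-$t$ messages it receives. The coalition's own noises are then functions of the view and of its own data. Our attacks have $x_i^t=s_i^t$ on $S_t$, so they use only transmitted messages.

## 4 Exact Privacy

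**Assumption 1.** Every $g_{i,t}$ is $L$-Lipschitz. For datasets adjacent at $u$, the gradient maps agree at all other nodes, and $\sup_y\|g_{u,t}(y)-g'_{u,t}(y)\|\le\Delta$.

An average of $b$ gradients of $L$-smooth losses, each clipped at norm $V$, satisfies this with $\Delta=2V/b$. Throughout, we set

$$\rho=1+\eta L,\qquad \gamma=\eta\Delta .$$

### 4.1 Node-wise Shifted Interpolation

We build a sequence that obeys the dynamics of $\mathcal C'$ with shifted noises, yet shows the attacker the view of $\mathcal C$. At a hidden node it may differ from the true state by $\gamma r_i^t$. At an observed node it must agree. The cheapest choice of gaps costs

$$
\mathcal H_T=\min\Big\{\sum_{t=1}^T\big\|(e_u+\rho W_tr^{t-1}-r^t)_+\big\|^2:\ r^0=0,\ r^t\ge0,\ r^t=0\text{ on }S_t\Big\}. \tag{2}
$$

**Theorem 1.** Under Assumption 1, for all datasets adjacent at $u$,

$$
\mathcal T\big(\mathcal O(\mathcal C);\mathcal O(\mathcal C')\big)\ \ge\ \mathcal T_G\Big(\frac\gamma\sigma\sqrt{\mathcal H_T}\Big). \tag{3}
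$$

### 4.2 A Matching Attack

**Theorem 2.** For every $(W_t)$, $(S_t)$, $u$, $T$, $\eta$, $L$, $\Delta$ and $\sigma$, some one-dimensional instance of Noisy-ProxDGD satisfies Assumption 1 and attains equality in (3).

Thus a convex program with at most $nT$ variables computes the entire worst-case privacy curve.

**Remark 2.1 (Local steps).** With $K$ local gradient steps before the noise, Theorems 1 and 2 hold with $\rho=(1+\eta L)^K$ and $\gamma=\eta\Delta\sum_{j<K}(1+\eta L)^j$. These constants follow by iterating (7) below, and the quadratic losses in our attack attain both.

**Remark 2.2 (Nonnegative gaps).** The constraint $r\ge0$ keeps the interpolation coefficients at most one, and it cannot be dropped. For a single node observed only at time $T$, the terms $1+\rho r^{t-1}-r^t$ sum to at least $T$, so $\mathcal H_T=T$. The horizon-free expression of Sun et al. (2026) is the optimum without this constraint, and we do not use it.

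### 4.3 The Minimization Problem over Long Horizons

From now on, $W_t=W$ is doubly stochastic and irreducible, and $S_t=S$. Let $(X_t)$ be the random walk from $u$ with transition matrix $P=W^\top$, and let $\tau_S$ be its hitting time of $S$. Define the *privacy rate*

$$
\mathcal H(u,S)=\min\big\{\|(e_u+\rho Wr-r)_+\|^2:\ r\ge0,\ r=0\text{ on }S\big\}. \tag{4}
$$

**Theorem 3.** For every $T$ we have $\mathcal H_T\le T\,\mathcal H(u,S)$. Moreover,

$$
\mathcal H(u,S)=\max_{\substack{h\ge0,\ h\ne0\\ h\le\rho Ph\text{ off }S}}\frac{h_u^2}{\|h\|^2}
=\min_{\tau\le\tau_S}\ \sum_v\Big(\mathbb E\big[\rho^\tau\mathbf 1\{X_\tau=v\}\big]\Big)^2, \tag{5}
$$

where $\tau$ ranges over randomized stopping times with $\mathbb E\sum_{t<\tau}\rho^t<\infty$. The rate lies in $[1/n,1]$ and is non-decreasing in $S$ and in $\rho$.

The two endpoints are the rates of a trusted aggregator and of local DP. The last formula in (5) describes the competition: the walk must spread out before it meets the attacker, and each step costs a factor $\rho$. The quantity $\mathcal H(u,\varnothing)$ is a floor on the rate against every attacker.

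**Theorem 4 (Fixed objectives).** Let $S\ne\varnothing$, $L>0$ and $\epsilon\in(0,1]$. In each case below, there are fixed quadratic objectives satisfying Assumption 1 and a finite $T_0$ such that, for all $T\ge T_0$,

$$
\mathcal T\big(\mathcal O(\mathcal C);\mathcal O(\mathcal C')\big)\le\mathcal T_G\Big(\frac\gamma\sigma\cdot\frac{1-T_0/T}{1+\epsilon}\sqrt{T\mathcal R}\Big).
$$

(a) For Noisy-ProxDGD, $\mathcal R=\mathcal H(u,S)$. Consequently $\mathcal H_T/T\to\mathcal H(u,S)$.

(b) For Noisy-DGD, $\mathcal R=\mathcal H(u,\varnothing)/(1+\rho)^2$.

If $W$ is symmetric with least positive entry $W_{\min}$, then $T_0\le4n\operatorname{dist}(u,S)/(\epsilon^2W_{\min})$.

All lower bounds in the next subsection concern $\mathcal H(u,\varnothing)$. By part (b), they hold for Noisy-DGD against a single observed node, up to the factor $(1+\rho)^2$.

### 4.4 Privacy Exponents

Let $\overline{\mathcal H}(S)=\frac1n\sum_u\mathcal H(u,S)$ be the mean rate. We first optimize over all sparse networks, allowing directed edges and arbitrary weights.

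**Theorem 5 (Sparse networks).** Suppose each column of $W$ has at most $k\ge2$ nonzero entries, including the diagonal. Let $\theta_\star=1-2\log_k\rho$.

(a) If $\rho<\sqrt k$, every $u$ has $\mathcal H(u,\varnothing)\ge\frac12(1-\rho^2/k)\,n^{-\theta_\star}$.

(b) If $\rho<\sqrt k$ and $n$ is a power of $k$, the de Bruijn network satisfies, for every $S$,

$$\overline{\mathcal H}(S)\le2n^{-\theta_\star}+2\Gamma^2\frac{|S|}n,\qquad \Gamma=\frac1{1-\rho/\sqrt k}.$$

All but $\Gamma^2|S|n^{\theta_\star}$ of its nodes have $\mathcal H(u,S)\le4n^{-\theta_\star}$.

(c) If $\rho>\sqrt k$, every $u$ has $\mathcal H(u,\varnothing)\ge1-k/\rho^2$.

**Remark 5.1 (Matching a trusted aggregator).** Fix $k$ and $|S|$, and let $n$ run over powers of $k$. A mean rate of $O(1/n)$ is achievable if and only if $\eta L=O(1/\log n)$. Sufficiency follows from (b), since $n^{1-\theta_\star}=\rho^{2\log_kn}$. Necessity follows from monotonicity and (a), applied at $\min\{\rho,k^{1/4}\}$.

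Undirected networks pay more, because the walk can step backwards. Take a connected simple $k$-regular graph with $k\ge3$ and adjacency matrix $A$. Let $W=\omega I+(1-\omega)A/k$ with $0\le\omega<1$, and put $q=k-1$. Define $\rho_c$ and, for $1\le\rho<\rho_c$, the exponent $\theta\in(0,1]$ by

$$
\frac1{\rho_c}=\omega+(1-\omega)\frac{2\sqrt q}k,\qquad
\frac1\rho=\omega+(1-\omega)\frac{q^{(1+\theta)/2}+q^{(1-\theta)/2}}k. \tag{6}
$$

We call the graph *Ramanujan* if all eigenvalues of $A$ other than $k$ lie in $[-2\sqrt q,2\sqrt q]$.

**Theorem 6 (Regular graphs).** The following hold with positive constants $c,C$ that depend only on $k,\omega,\rho$.

(a) If $\rho<\rho_c$, every node of every such graph has $\mathcal H(u,\varnothing)\ge c\,n^{-\theta}$.

(b) If $\rho<\rho_c$ and the graph is Ramanujan, then for every $S$,

$$\overline{\mathcal H}(S)\le C\Big(n^{-\theta}\log^2n+\frac{|S|}n\Big).$$

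All but $C|S|n^\theta$ nodes have $\mathcal H(u,S)\le Cn^{-\theta}\log^2n$. With probability tending to one, a uniformly random $k$-regular graph satisfies both bounds with $n^{o(1)}$ in place of $\log^2n$.

(c) If $\rho<\rho_c$ and the graph is Ramanujan, then for every integer $1\le j\le\min\{\operatorname{dist}(u,S),\log_qn\}$,

$$\mathcal H(u,S)\le(j+2)^2q^{-\theta j}.$$

(d) If $\rho>\rho_c$, every node of every such graph has $\mathcal H(u,\varnothing)\ge c$.

**Remark 6.1 (Collusion).** On a Ramanujan graph, an attacker may observe $n^{1-\theta}$ nodes without changing the exponent of the mean rate. Part (c) holds for coalitions of any size.

**Theorem 7 (Rings and grids).** On the torus $\mathbb Z_m^\ell$ with $m\ge3$, let $W=\omega I+(1-\omega)A/(2\ell)$ with $0<\omega<1$. Suppose $0<\eta L\le1$. Then every $u$ satisfies

$$\mathcal H(u,\varnothing)\ge\max\{1/n,\ 6^{-\ell}(\eta L)^{\ell/2}\}.$$

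If $\operatorname{dist}(u,S)\ge1/(\eta L)$, then $\mathcal H(u,S)\le C_{\ell,\omega}\big(1/n+(\eta L)^{\ell/2}\big)$.

**Theoretical comparisons.** Table 2 summarizes the scope of earlier analyses. Contributions that do not depend on the state form the case $L=0$ of our model. On a Ramanujan graph with $|S|=O(1)$, their mean rate is $\widetilde O(1/n)$. Using their exact sensitivity to calibrate non-convex training therefore understates the worst-case loss by a factor $\widetilde\Omega(n^{1-\theta})$ below the threshold, and by $\widetilde\Omega(n)$ above it.

**Table 2.** Network DP analyses with independent noise.

| Work | Protocol | Local computation | Result |
|---|---|---|---|
| Cyffers & Bellet (2022); Cyffers et al. (2024) | Random walk | Smooth convex losses | Upper bounds |
| Cyffers et al. (2022) | Gossip phases | Inputs fixed within a phase | Upper bounds |
| Bellet et al. (2026) | Gossip | Depends on data and released view | Upper bounds |
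| Koskela & Kulkarni (2025) | Gossip | Depends on data and released view | Exact for non-adaptive scalars |
| **This paper** | Gossip | Smooth non-convex losses at hidden states | Exact for Noisy-ProxDGD; optimal exponents for both methods |

## 5 Numerical Illustration

The values in this section are evaluations of our formulas. No training experiments are involved.

**Complete averaging.** Let $W=\mathbf 1\mathbf 1^\top/n$, $u\notin S$ and $\rho\le n$. Optimizing (4) over multiples of $e_u$ gives an upper bound. Taking $h_u=\rho$ and $h_v=(n-\rho)/(n-1)$ for $v\ne u$ in (5) gives a lower bound. They coincide:

$$\mathcal H(u,S)=\frac{(n-1)\rho^2}{(n-\rho)^2+(n-1)\rho^2}.$$

For large $n$, non-convexity costs only a factor of about $\rho^2$ here.

**Sparse networks.** Table 3 compares the best undirected graph with $W=(I+A)/(k+1)$ against the best directed network with the same $k+1$ entries per column. At degree three, $\eta L=0.05$ already removes every undirected gain that grows with $n$.

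**Table 3.** Optimal exponents $\theta$ / $\theta_\star$. An exponent of $1$ is the trusted-aggregator rate, and $0$ is a constant rate.

| $k$ | Thresholds for $\rho$ | $\eta L=0.01$ | $\eta L=0.1$ | $\eta L=0.5$ |
|---|---|---|---|---|
| 3 | 1.045 / 2.000 | 0.88 / 0.99 | 0 / 0.86 | 0 / 0.42 |
| 5 | 1.200 / 2.449 | 0.97 / 0.99 | 0.68 / 0.89 | 0 / 0.55 |
| 10 | 1.571 / 3.317 | 0.99 / 0.99 | 0.88 / 0.92 | 0.30 / 0.66 |

## 6 Conclusion

We determined the exact worst-case network privacy of noisy proximal gossip with smooth non-convex losses. With or without the proximal step, sparse networks give polynomial amplification up to a sharp threshold in $\eta L$. De Bruijn networks attain the best exponent overall, and Ramanujan graphs attain it among regular graphs with equal edge weights. We have not determined the exact constant for Noisy-DGD, the optimum over unequal symmetric weights, or the further gain from secret minibatch sampling.

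## A Notations

Norms are Euclidean. Vector inequalities and the positive part $(\cdot)_+$ are entrywise. We write $e_u$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $r_S$ for $r$ with its entries outside $S$ set to zero. The distance $\operatorname{dist}(u,v)$ is the least $t$ with $(P^t)_{uv}>0$.

## B Preliminary Properties of $f$-DP

Both lemmas are from Dong et al. (2022).

**Lemma 1 (Post-processing).** For every measurable $\Psi$, we have $\mathcal T(\Psi(X);\Psi(Y))\ge\mathcal T(X;Y)$.

**Lemma 2 (Adaptive Gaussian composition).** Let $\xi^1,\dots,\xi^T$ be independent $\mathcal N(0,\sigma^2I)$ vectors. Suppose that, given its own past, $\widetilde\xi^t$ has law $\mathcal N(\zeta^t,\sigma^2I)$, where $\zeta^t$ is a function of that past and $\|\zeta^t\|\le c_t$ for a constant $c_t$. Then

$$\mathcal T(\widetilde\xi;\xi)\ge\mathcal T_G\Big(\sigma^{-1}\big(\textstyle\sum_tc_t^2\big)^{1/2}\Big).$$

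## C A Discussion of Tightness under Clipping

Our attacks use quadratic losses, whose gradients are unbounded. They are limits of clipped empirical risks. Fix $\Delta$ and $T$, let each node hold $b$ records, and clip at $V=b\Delta/2$. Give every record the quadratic part of its node's loss, except for one record at $u$, whose loss is $\mp Vx$.

As $b\to\infty$, the clipped gradient maps converge pointwise to those of the attack. The joint density of $(s^1,\dots,s^T)$ therefore converges pointwise, and by Scheffé's lemma the views converge in total variation. Hence clipping permits no better bound that depends on the losses only through $L$ and $\Delta$. We make no tightness claim for a fixed small $b$.

## D Proof of Main Theorems

**Proof Sketch.** A feasible $r$ specifies how much discrepancy each node absorbs into its noise. The residual $h$ at the optimum satisfies $h\le\rho Ph$ at hidden nodes. Suitable weight decay turns this into an equality, which makes the $h$-weighted sum of all noises and data shifts observable. For each topology, we then construct an $r$ and an $h$ with matching values.

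### D.1 Proof of Theorem 1

Write (1) as $s_i^t=F_{i,t}(s^{t-1})+\xi_i^t$, with $s^0=x^0$ and $\psi_{i,0}=0$. Let $F'$ denote the same map under $\mathcal C'$. Changing first the data and then the model gives

$$
\big\|y-\eta g_{i,t}(y)-\widetilde y+\eta g'_{i,t}(\widetilde y)\big\|\le\gamma\mathbf 1\{i=u\}+\rho\|y-\widetilde y\|. \tag{7}
$$

Proximal maps are nonexpansive, so

$$
\|F_{i,t}(s)-F'_{i,t}(\widetilde s)\|\le\gamma\mathbf 1\{i=u\}+\rho\sum_j(W_t)_{ij}\|s_j-\widetilde s_j\|. \tag{8}
$$

Take a feasible $r$ in (2). Put $p^t=e_u+\rho W_tr^{t-1}$, $a^t=(p^t-r^t)_+$ and $\lambda_i^t=a_i^t/p_i^t\in[0,1]$, with $0/0=1$. Starting from $\widetilde s^0=s^0$, define

$$
\widetilde s_i^t=\lambda_i^tF_{i,t}(s^{t-1})+(1-\lambda_i^t)F'_{i,t}(\widetilde s^{t-1})+\xi_i^t .
$$

We claim that $\|s_i^t-\widetilde s_i^t\|\le\gamma r_i^t$. If this holds at time $t-1$, the right side of (8) is at most $\gamma p_i^t$. The new gap is then at most

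$$(1-\lambda_i^t)\gamma p_i^t=\gamma\min\{p_i^t,r_i^t\},$$

which proves the claim by induction. In particular, $\widetilde s_i^t=s_i^t$ on $S_t$.

Next, $\widetilde s^t=F'_t(\widetilde s^{t-1})+\widetilde\xi^t$, where $\widetilde\xi^t=\xi^t+\zeta^t$ and

$$\zeta_i^t=\lambda_i^t\big(F_{i,t}(s^{t-1})-F'_{i,t}(\widetilde s^{t-1})\big),\qquad\|\zeta_i^t\|\le\gamma a_i^t.$$

The shift $\zeta^t$ is a function of $\xi^1,\dots,\xi^{t-1}$. These can be recovered recursively from $\widetilde\xi^1,\dots,\widetilde\xi^{t-1}$, so Lemma 2 applies with $c_t=\gamma\|a^t\|$.

Let $\Psi$ map a noise sequence to the view that it produces under $\mathcal C'$. Then $\Psi(\widetilde\xi)=\mathcal O(\mathcal C)$, while $\Psi(\xi)$ has the law of $\mathcal O(\mathcal C')$. Lemma 1 and minimization over $r$ give (3). ∎

### D.2 Proof of Theorem 2

**Lemma 3 (Linear attack).** Let $d=1$, $s^0=0$ and $s^t=M_ts^{t-1}+\gamma ze_u+\xi^t$, where $z=\pm\frac12$ indexes the two datasets. Suppose that $h^1,\dots,h^T\ge0$ are not all zero, that $h^{T+1}=0$, and that $h^t=M_{t+1}^\top h^{t+1}$ off $S_t$. Then

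$$
\mathcal T\big(\mathcal O(\mathcal C);\mathcal O(\mathcal C')\big)\le\mathcal T_G\Big(\frac\gamma\sigma\cdot\frac{\sum_th_u^t}{(\sum_t\|h^t\|^2)^{1/2}}\Big).
$$

*Proof.* Summation by parts gives

$$Z:=\sum_t\langle h^t,s^t-M_ts^{t-1}\rangle=\sum_t\langle h^t-M_{t+1}^\top h^{t+1},s^t\rangle .$$

The second form shows that $Z$ is a function of the view. The first shows that $Z\sim\mathcal N(\gamma z\sum_th_u^t,\ \sigma^2\sum_t\|h^t\|^2)$. Apply Lemma 1. ∎

Since $\|x_+\|=\min_{y\ge0}\|x+y\|$, each of (2) and (4) is the squared distance from a point to a finitely generated cone. Both minima are therefore attained.

If $\mathcal H_T=0$, Theorem 1 shows that the two views have the same law, and equality holds. Otherwise let $r$ be a minimizer. Put $h^t=(p^t-r^t)_+$ and $h^{T+1}=0$. The objective is continuously differentiable, and its optimality conditions for $i\notin S_t$ are

$$
h_i^t\le\rho(W_{t+1}^\top h^{t+1})_i,\quad\text{with equality if }r_i^t>0. \tag{9}
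$$

Together with $r^t=0$ on $S_t$, they give

$$
\mathcal H_T=\sum_t\langle h^t,p^t-r^t\rangle=\sum_th_u^t+\sum_t\langle\rho W_{t+1}^\top h^{t+1}-h^t,r^t\rangle=\sum_th_u^t. \tag{10}
$$

Take $x^0=0$ and the losses

$$f_i(x)=-\tfrac L2x^2-z\Delta x\,\mathbf 1\{i=u\}.$$

They satisfy Assumption 1, and their gradient step is $y\mapsto\rho y+\gamma z\mathbf 1\{i=u\}$.

Let $D_t$ be diagonal, with entry $1$ on $S_t$ and entry $h_i^t/(\rho W_{t+1}^\top h^{t+1})_i$ elsewhere, again with $0/0=1$. By (9), these entries lie in $[0,1]$. Multiplication by $c\in(0,1]$ is the proximal map of $\eta\psi$ for $\psi(x)=(1/c-1)x^2/(2\eta)$. Multiplication by $0$ is the projection onto $\{0\}$. We can thus choose regularizers for which $x^t=D_ts^t$.

Lemma 3 now applies with $M_{t+1}=\rho W_{t+1}D_t$. By (10), its parameter is $(\gamma/\sigma)\sqrt{\mathcal H_T}$, which matches Theorem 1. ∎

### D.3 Proof of Theorem 3

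Let $r$ minimize (4). Set $p=e_u+\rho Wr$ and $a=(p-r)_+$. Choosing $r^t=r$ for all $t\ge1$ in (2) gives $\mathcal H_T\le T\|a\|^2$, since $(e_u-r)_+\le a$.

*The maximum formula.* Every $h$ feasible in (5) satisfies

$$\|h\|\|a\|\ge\langle h,p-r\rangle=h_u+\langle\rho Ph-h,r\rangle\ge h_u.$$

The choice $h=\mathbf 1$ gives $\mathcal H\ge1/n$, so $a\ne0$. As in (9) and (10), optimality gives $a\le\rho Pa$ off $S$ and $\|a\|^2=a_u$. Thus $h=a$ attains the maximum. The feasible set of $h$ grows with $S$ and $\rho$, and its objective is at most one.

*The stopping formula.* Given an admissible $\tau$, put

$$r_v^\tau=\mathbb E\sum_{t<\tau}\rho^t\mathbf 1\{X_t=v\},\qquad a_v^\tau=\mathbb E\big[\rho^\tau\mathbf 1\{X_\tau=v\}\big].$$

The Markov property gives $r^\tau+a^\tau=e_u+\rho Wr^\tau$. Since $r^\tau$ vanishes on $S$, we get $\mathcal H\le\|a^\tau\|^2$.

Conversely, stop at each visit to $v$ with probability $\lambda_v=a_v/p_v$, where $0/0=1$. This probability is one on $S$. Let $r^{(j)}$ be the sum defining $r^\tau$, restricted to $t<j$. Then $r^{(0)}=0$, and by induction

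$$r_v^{(j+1)}=(1-\lambda_v)(e_u+\rho Wr^{(j)})_v\le(1-\lambda_v)p_v\le r_v.$$

Hence $r^\tau\le r$, so $\tau$ is admissible. Also $a_v^\tau=\lambda_v(e_u+\rho Wr^\tau)_v\le a_v$. ∎

### D.4 Proof of Theorem 4

**Lemma 4 (Stationary attack).** In Lemma 3, let $M_t=M$ be nonnegative and irreducible. Suppose $h>0$ and $h=M^\top h$ off $S\ne\varnothing$. Let $T_0$ be the expected time to reach $S$ from $u$ for the chain with transitions $Q_{ij}=M_{ji}h_j/h_i$, $i\notin S$. Then $T_0<\infty$, and Lemma 3 gives a parameter of at least

$$\frac\gamma\sigma\sqrt T\,\frac{h_u}{\|h\|}\Big(1-\frac{T_0}T\Big).$$

*Proof.* The rows of $Q$ sum to one and $S$ is reachable from every state, so $T_0<\infty$. Set $h_i^t=h_i\Pr^Q_i(\tau_S\le T-t)$. Conditioning on the first step shows that $h^t=M^\top h^{t+1}$ off $S$. Finally, $\sum_th_u^t\ge h_u(T-T_0)$ and $\sum_t\|h^t\|^2\le T\|h\|^2$. ∎

*Part (a).* Let $h_*$ be a unit maximizer in (5), and set $h=h_*+\epsilon\mathbf 1/\sqrt n$. This vector is positive and feasible, and $h_u/\|h\|\ge\sqrt{\mathcal H(u,S)}/(1+\epsilon)$.

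Use the losses of Appendix D.2. Choose the fixed weight decay for which $D_{ii}=h_i/(\rho Ph)_i\in(0,1]$ off $S$ and $D_{ii}=1$ on $S$. Lemma 4 applies with $M=\rho WD$. Theorems 1 and 3 then give the limit of $\mathcal H_T/T$.

*Part (b).* Let $h_*$ be a unit maximizer for the empty set, and put $w=h_*+\epsilon\mathbf 1/\sqrt n$. Then $w\le\rho Pw$ at every node. Define

$$\bar w=(1-\rho^{-1})\sum_{t\ge0}\rho^{-t}P^tw,\qquad h=P\bar w .$$

Applying $P^t$ to $w\le\rho Pw$ and summing gives $\bar w\le\rho h$. Also $\bar w=(1-\rho^{-1})w+\rho^{-1}h\ge\rho^{-1}h$. Hence

$$D_{ii}:=\bar w_i/h_i\in[\rho^{-1},\rho]\subseteq[1-\eta L,1+\eta L].$$

The losses $f_i(x)=(1-D_{ii})x^2/(2\eta)-z\Delta x\,\mathbf 1\{i=u\}$ are therefore $L$-smooth. Without regularizers they give $M=DW$, and $M^\top h=P\bar w=h$.

A doubly stochastic matrix does not increase the Euclidean norm, so $\|h\|\le\|\bar w\|\le1+\epsilon$. From $P^{t+1}w\ge\rho^{-t-1}w$ we obtain

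$$h_u\ge(1-\rho^{-1})\sum_{t\ge0}\rho^{-2t-1}w_u=\frac{w_u}{1+\rho}\ge\frac{\sqrt{\mathcal H(u,\varnothing)}}{1+\rho}.$$

Lemma 4 finishes this case.

*The bound on $T_0$.* Let $v=h$ in (a) and $v=\bar w$ in (b). In both cases $Q_{ij}=P_{ij}v_j/(Pv)_i$. For symmetric $W$, this is the walk with conductances $c_{ij}=v_iW_{ij}v_j$. Their sum is at most $\|v\|^2\le4$, and each positive conductance is at least $\epsilon^2W_{\min}/n$.

The commute time between two nodes equals $\sum_{ij}c_{ij}$ times their effective resistance (Levin & Peres, 2017, Chapter 10). Bounding this resistance by that of a shortest path from $u$ to $S$ proves the claim. ∎

### D.5 Proof of Theorem 5

**Lemma 5 (Adding the attacker).** Let $G$ be a nonnegative matrix whose rows have norm at most $\Gamma$. Suppose that every column of $I+(\rho W-I)G$ has norm at most $\delta>0$. Then

$$\overline{\mathcal H}(S)\le2\delta^2+2\Gamma^2|S|/n,$$

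and $\mathcal H(u,S)\le4\delta^2$ for all but $\Gamma^2|S|/\delta^2$ nodes.

*Proof.* Let $r=Ge_u$. The vector $r'=r-r_S$ is feasible in (4), and

$$e_u+\rho Wr'-r'\le(e_u+\rho Wr-r)+r_S.$$

Hence $\sqrt{\mathcal H(u,S)}\le\delta+\|(Ge_u)_S\|$. Both claims follow from $\sum_u\|(Ge_u)_S\|^2\le\Gamma^2|S|$. ∎

*Parts (a) and (c).* Let $h_v=\rho^{-\operatorname{dist}(u,v)}$. One step of $P$ increases the distance from $u$ by at most one, so $h\le\rho Ph$. At most $k^j$ nodes lie at distance $j$. For $\rho^2>k$ this gives $\|h\|^2\le(1-k/\rho^2)^{-1}$. For $\rho^2<k$ and $R=\lceil\log_kn\rceil$, it gives

$$\|h\|^2\le\sum_{j<R}(k/\rho^2)^j+n\rho^{-2R}\le\frac{2n^{\theta_\star}}{1-\rho^2/k}.$$

Now apply (5), using $h_u=1$.

*Part (b).* The nodes of the de Bruijn network are the words of length $R=\log_kn$ over $k$ letters. A step of $P$ deletes the first letter and appends a uniform one. For $t\le R$, each row and column of $W^t$ has exactly $k^t$ nonzero entries, all equal to $k^{-t}$.

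Take $G=\sum_{t<R}(\rho W)^t$. Its rows have norm at most $\sum_t(\rho/\sqrt k)^t\le\Gamma$. Moreover, $I+(\rho W-I)G=(\rho W)^R$ has columns of norm $n^{-\theta_\star/2}$. Apply Lemma 5. ∎

### D.6 Proof of Theorem 6

Write $\rho W-I=\beta(A-\kappa I)$, where

$$\beta=\frac{\rho(1-\omega)}k,\qquad\kappa=\frac{k(1/\rho-\omega)}{1-\omega}\le k.$$

Then $\rho<\rho_c$ is equivalent to $\kappa>2\sqrt q$. Define polynomials by

$$
\pi_0=1,\qquad\pi_1(x)=x/k,\qquad x\pi_j(x)=\pi_{j-1}(x)+q\pi_{j+1}(x)\quad(j\ge1), \tag{11}
$$

and let $\varphi_j=\pi_j(\kappa)$.

If $\rho<\rho_c$, put $\alpha=q^{(1-\theta)/2}\in[1,\sqrt q)$, so that $\kappa=\alpha+q/\alpha$. Solving (11) gives

$$\varphi_j=B\alpha^{-j}-(B-1)(\alpha/q)^j,\qquad B=\frac{q^2-\alpha^2}{(q+1)(q-\alpha^2)}\ge1.$$

Since $\alpha/q\le1/\alpha$, it follows that

$$\alpha^{-j}\le\varphi_j\le B\alpha^{-j}. \tag{12}$$

**Lower bounds.** Let $J\le\infty$ be the first index with $\varphi_J\le0$. We have $\varphi_1\le\varphi_0$, and (11) gives

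$$q(\varphi_j-\varphi_{j+1})=(\varphi_{j-1}-\varphi_j)+(k-\kappa)\varphi_j.$$

Thus $\varphi$ is non-increasing up to index $J$. Set $h_v=\varphi_{\operatorname{dist}(u,v)}$ at distances below $J$, and $h_v=0$ elsewhere.

A node at distance $1\le j<J$ has a neighbor at distance $j-1$. Its other $q$ neighbors are at distance at most $j+1$. Therefore

$$(Ah)_v\ge\varphi_{j-1}+q\varphi_{j+1}=\kappa h_v.$$

The inequality $(Ah)_v\ge\kappa h_v$ also holds at $u$ and wherever $h_v=0$. Hence $h\le\rho Ph$ everywhere, and $\mathcal H(u,\varnothing)\ge\|h\|^{-2}$.

At most $n_j$ nodes lie at distance $j$, where $n_0=1$ and $n_j=kq^{j-1}$. For (a), take $R=\lceil\log_qn\rceil$. By (12) and $q/\alpha^2=q^\theta$,

$$\|h\|^2\le B^2\Big(\sum_{j<R}n_j\alpha^{-2j}+n\alpha^{-2R}\Big)\le Cn^\theta.$$

For (d), we have $\kappa<2\sqrt q$. If $\kappa\le0$, then $J=1$. Otherwise $q^{j/2}\varphi_j$ is a nonzero sinusoid with frequency in $(0,\pi/2)$, so $J$ is again finite and independent of $n$. In both cases $\|h\|^2\le k^J$.

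**Upper bounds.** Let $N_j=\pi_j(A)$. Counting paths shows that $N_j$ is the $j$-step transition matrix of the non-backtracking walk, since those matrices also obey (11). In particular, $N_j$ is nonnegative and symmetric, and $N_je_u$ is supported within distance $j$ of $u$.

Put $E_j=\varphi_jN_{j+1}-\varphi_{j+1}N_j$. Then $E_0=(A-\kappa I)/k$, and (11) gives $qE_j=E_{j-1}+\varphi_j(A-\kappa I)N_j$. By induction,

$$E_j=(A-\kappa I)\sum_{i\le j}\frac{n_i}{n_{j+1}}\varphi_iN_i.$$

Divide by $\varphi_j\varphi_{j+1}$ and sum over $j<R$, for any $R\ge1$. The left side telescopes to $N_R/\varphi_R-I$. We obtain

$$
I+(\rho W-I)G=\frac{N_R}{\varphi_R},\qquad G=\frac1\beta\sum_{i<R}c_iN_i,\qquad c_i=\sum_{j=i}^{R-1}\frac{n_i\varphi_i}{n_{j+1}\varphi_j\varphi_{j+1}}. \tag{13}
$$

By (12) and $n_i/n_{j+1}\le q^{-(j+1-i)}$, we have

$$0\le c_i\le\frac{B\alpha^{i+1}}{q-\alpha^2}.$$

It remains to bound $N_j$. Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kinds. Then

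$$q^{j/2}\pi_j(2\sqrt q\,x)=\frac2k\mathsf T_j(x)+\frac{k-2}k\mathsf U_j(x),$$

because both sides have the same recurrence and initial values. The right side has modulus at most $j+1$ on $[-1,1]$. Also $\pi_j(k)=1$. On a Ramanujan graph, the spectral decomposition therefore gives

$$
\|N_je_u\|\le n^{-1/2}+(j+1)q^{-j/2}. \tag{14}
$$

For (c), take $R=j$ in (13). The vector $Ge_u$ is nonnegative and vanishes on $S$. Since $q^j\le n$, (12) and (14) give

$$\mathcal H(u,S)\le\alpha^{2j}(j+2)^2q^{-j}=(j+2)^2q^{-\theta j}.$$

For (b), take $R=\lceil\log_qn\rceil$. The columns of $N_R/\varphi_R$ have norm at most $\delta=\alpha(R+2)n^{-\theta/2}$. Since $q^i<n$ for $i<R$, the rows of $G$ have norm at most

$$C\sum_{i\ge0}(i+2)(\alpha/\sqrt q)^i<\infty.$$

Lemma 5 proves the Ramanujan case.

Finally, fix $\epsilon>0$. With probability tending to one, every nontrivial eigenvalue of a random $k$-regular graph has modulus at most $2\sqrt q\cosh\epsilon$ (Friedman, 2008). For $|x|\le\cosh\epsilon$, the Chebyshev bound becomes $(j+1)e^{\epsilon j}$. If $e^\epsilon\alpha<\sqrt q$, the rows of $G$ remain bounded, while $\delta$ grows by at most $e^{\epsilon R}=n^{O(\epsilon)}$. Letting $\epsilon$ tend to zero sufficiently slowly completes the proof. ∎

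### D.7 Proof of Theorem 7

Place $u$ at the origin. Let $J=\lceil2/\sqrt{\eta L}\rceil$, so that $2J\le6/\sqrt{\eta L}$. If $2J>m$, the lower bound follows from $\mathcal H\ge1/n$.

Otherwise set $h_v=\prod_{i=1}^\ell\cos(\pi v_i/(2J))$ on the box $\|v\|_\infty<J$, and $h_v=0$ elsewhere. Then

$$Ph\ge\cos\Big(\frac\pi{2J}\Big)h\ge\Big(1-\frac{\eta L}2\Big)h\ge\frac h\rho.$$

Since $\|h\|^2\le(2J)^\ell$, formula (5) gives the lower bound.

For the upper bound, let $R=\lceil1/(\eta L)\rceil$ and $r=\sum_{t<R}(\rho W)^te_u$. This vector vanishes on $S$, and $\rho^R\le e^2$. Hence $\mathcal H(u,S)\le e^4\|W^Re_u\|^2$.

The eigenvalues of $W$ are

$$1-\frac{1-\omega}\ell\sum_{i=1}^\ell\Big(1-\cos\frac{2\pi\nu_i}m\Big),\qquad\nu\in\big(\mathbb Z\cap(-m/2,m/2]\big)^\ell.$$

Each is at least $2\omega-1>-1$, so its modulus is at most $\exp(-c\|\nu\|^2/m^2)$ for some $c=c(\ell,\omega)>0$. Therefore

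$$\|W^Re_u\|^2\le\Big(\frac1m\sum_{j\in\mathbb Z}e^{-2cRj^2/m^2}\Big)^\ell\le\Big(\frac1m+\frac C{\sqrt R}\Big)^\ell\le C_{\ell,\omega}\Big(\frac1n+(\eta L)^{\ell/2}\Big).\qquad∎$$
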